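\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}^{2}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SOL}{\mathrm{SOL}(F,\cC\cap\cN)}
\newcommand{\MSVI}{\mathrm{MSVI}(F,\cC\cap\cN)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A Short Proof of Strong Convergence of the Relaxed Inertial Inexact
Progressive Hedging Algorithm by Invariant Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

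\begin{abstract}
A short, self-contained proof is given of the theorem of Chen, Huang and Zhang
that the Halpern-type relaxed inertial inexact progressive hedging algorithm
(PHA) converges strongly for monotone multi-stage stochastic variational
inequalities. One inequality shows that every ball around the expected limit is
mapped into itself by all but finitely many of the exact iteration mappings.
These mappings are contractions, so the distance from the iterates to the ball
tends to zero, and inertia and errors only add a summable term. The argument
also covers the corresponding proximal point algorithm (PPA), and it requires
less of the relaxation and inertial parameters than the original theorem.
\end{abstract}

\textbf{Key words:} Multi-stage stochastic variational inequality; progressive
hedging algorithm; Halpern iteration; invariant ball; strong convergence.

\vspace{0.5em}

\textbf{AMS subject classifications:} 47J25; 65K15; 90C15

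\section{Introduction}

Multi-stage stochastic variational inequalities (SVIs for short), introduced by
Rockafellar and Wets \cite{RW17}, describe optimization and equilibrium problems
in which each decision may depend only on the information already revealed. On a
general probability space they are infinite-dimensional, and weak convergence of
an algorithm no longer implies strong convergence.

The progressive hedging algorithm (PHA for short) goes back to Rockafellar and
Wets \cite{RW91}. Rockafellar and Sun \cite{RS19} adapted it to monotone SVIs and
identified it with a proximal point algorithm (PPA for short) by means of
Spingarn's partial inverse \cite{Spingarn83}. G\"uler \cite{Guler91} showed that
the PPA may fail to converge strongly. Kamimura and Takahashi \cite{KT00} and Xu
\cite{Xu02} restored strong convergence with the anchoring device of Halpern
\cite{Halpern67}. Over-relaxation was added by Wang and Cui \cite{WC15}, and
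inertial versions were studied by Tan, Zhou and Li \cite{TZL20}. Chen, Huang and
Zhang \cite{CHZ24} combined anchoring, relaxation, inertia and inexact
subproblems in one PHA, and proved that it converges strongly in general
probability spaces \cite[Theorem 3.7]{CHZ24}.

The difficulty in results of this kind is that the distance from the iterates to
the solution need not be monotone, and nothing is assumed about the variation of
the parameters. Suzuki \cite{Suzuki07} deals with it by a lemma on averaged
sequences, which gives asymptotic regularity. The method of Maing\'e
\cite{Mainge08} distinguishes two cases, according to whether the distance
eventually decreases, and constructs a special sequence of indices in the second.
In \cite{CHZ24}, an auxiliary exact orbit is shown to be bounded, the upper limit
of a remainder term is shown to be finite and then to be zero, and a recursion
lemma of Xu \cite[Lemma 2.5]{Xu02} is applied twice. The shortest earlier route
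known to us is to regard inertia as an error and quote the inexact theorem of
Kanzow and Shehu \cite[Theorem 4.1]{KS17}, but that theorem itself rests on
Maing\'e's method. Recent finite-dimensional analyses likewise use a subsequence
lemma for real sequences (Barros et al.\ \cite{BBGS26}), or prove asymptotic
regularity for parameters of bounded variation (Yang et al.\ \cite{YLHLT26}).

In this paper, we shall prove the theorem of \cite{CHZ24} by examining the
iteration mappings before the iterates. Fix a ball around the solution nearest to
the anchor. If infinitely many of the mappings sent a point of this ball outside
it, those points would cluster weakly at a solution still nearer to the anchor.
Hence the ball is eventually invariant, and the distance to it contracts. This
argument needs no preliminary bound on the iterates, no asymptotic regularity, no
case distinction, no auxiliary orbit, and none of the lemmas of Suzuki, Maing\'e
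or Xu. We have not found it in the literature; the ideas it borrows are credited
in Remarks \ref{rem:resolvent} and \ref{rem:credit}. The passage from the PHA to
the fixed point iteration is a substitution in a known formula, and does not use
the theory of maximal monotone operators.

The paper is arranged as follows. Section 2 contains the elementary facts we need
and the model. In Section 3, we recall the algorithm, state a convergence theorem
for the PPA, and deduce the convergence of the PHA. The theorem for the PPA is
proved in Section 4.

\section{Preliminaries}

This section fixes the notation and describes the problem to be solved.

\subsection{Set-valued and Variational Analysis}

Let $\cH$ be a real Hilbert space and let $\cD\subseteq\cH$ be nonempty, closed
and convex. For $z\in\cD$, the normal cone $N_{\cD}(z)$ consists of all $w$ with
$\inner{w}{z'-z}\le0$ for every $z'\in\cD$; for $z\notin\cD$ it is empty. Adding
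two such inequalities shows that $N_{\cD}$ is monotone. The metric projection
$\Pi_{\cD}$ is nonexpansive, and
\begin{equation}\label{proj}
z=\Pi_{\cD}(w)\iff w-z\in N_{\cD}(z).
\end{equation}
For a closed subspace $\cD$ we write $P_{\cD}$ in place of $\Pi_{\cD}$. Apart from
these facts, we use only Banach's contraction principle, the existence of weakly
convergent subsequences of bounded sequences, the weak lower semicontinuity of
the norm, and the identity
\begin{equation}\label{identity}
\norm{ta+(1-t)b}^{2}=t\norm{a}^{2}+(1-t)\big[\norm{b}^{2}-t\norm{a-b}^{2}\big].
\end{equation}

\begin{definition}\label{def:firm}
A mapping $J:\cH\to\cH$ is firmly nonexpansive if
\[
\inner{J(u)-J(v)}{(I-J)(u)-(I-J)(v)}\ge0,\quad\forall\ u,v\in\cH.
\]
\end{definition}

The next lemma is standard (see \cite[Chapter 4]{BC17}); part (iii) is a case of
Browder's demiclosedness principle.

\begin{lemma}\label{lem:firm}
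Let $J$ be firmly nonexpansive, let $S$ be its set of fixed points, and put
$G=I-J$.
\begin{enumerate}[(i)]
\item For $\beta\in(0,2)$ and $u,v\in\cH$,
\[
\norm{(I-\beta G)(u)-(I-\beta G)(v)}^{2}
\le\norm{u-v}^{2}-\beta(2-\beta)\norm{G(u)-G(v)}^{2}.
\]
In particular, $I-\beta G$ and $J$ are nonexpansive.
\item $S$ is closed and convex.
\item If $v^{k}\rightharpoonup q$ and $G(v^{k})\to0$, then $q\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Definition \ref{def:firm} says that
\begin{equation}\label{firm}
\norm{G(u)-G(v)}^{2}\le\inner{G(u)-G(v)}{u-v}.
\end{equation}
Expanding the left side of (i) and using \eqref{firm} proves (i). By
\eqref{firm}, each $q\in S$ satisfies $\norm{G(u)}^{2}\le\inner{G(u)}{u-q}$ for
all $u$, and the choice $u=q$ shows that no other point does. These conditions
are continuous and affine in $q$, which proves (ii). For (iii), take
$(u,v)=(v^{k},q)$ in \eqref{firm}. The left side tends to $\norm{G(q)}^{2}$ and
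the right side to $0$.
\end{proof}

\subsection{Multi-stage SVIs in General Probability Spaces}

We work in the setting of \cite{CHZ24}. Fix a complete probability space
$(\Omega,\mathscr{F},\mathbb{P})$ and sub-$\sigma$-algebras
$\mathscr{F}_{0}\subseteq\cdots\subseteq\mathscr{F}_{N-1}$ containing the null
sets. Let $\cL$ be the space of square-integrable random vectors
$x=(x_{0},\ldots,x_{N-1})$, $x_{i}:\Omega\to\mathbb{R}^{n_{i}}$, with inner
product $\inner{x}{y}=\mathbb{E}[x^{\top}y]$. Put
\begin{align*}
\cN&=\{x\in\cL\mid x_{i}\text{ is $\mathscr{F}_{i}$-measurable for each }i\},
\qquad\cM=\cN^{\perp},\\
\cC&=\{x\in\cL\mid x_{i}(\omega)\in C_{i}(\omega)\text{ a.s. for each }i\},
\end{align*}
where $C_{i}$ is an $\mathscr{F}_{i}$-measurable set-valued mapping with closed
convex values, and $\cC\ne\emptyset$. All that matters below is that $\cN$ is a
closed subspace and $\cC$ a nonempty closed convex subset of a Hilbert space.

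Given $F:\cL\to\cL$, the problem $\MSVI$ asks for $x^{*}\in\cC\cap\cN$ with
\begin{equation}\label{svi}
-F(x^{*})\in N_{\cC\cap\cN}(x^{*}).
\end{equation}
Its extensive form asks for $x^{*}\in\cC\cap\cN$ and $y^{*}\in\cM$ with
\begin{equation}\label{ext}
-F(x^{*})-y^{*}\in N_{\cC}(x^{*}).
\end{equation}
We write $\SOL$ for the set of such pairs. Since $y^{*}$ is orthogonal to
$x-x^{*}$ for every $x\in\cC\cap\cN$, \eqref{ext} implies \eqref{svi}.

\section{Algorithm and Convergence Analysis}

In this section, we write the algorithm of \cite{CHZ24} as a fixed point
iteration and derive its strong convergence. The hypotheses on the problem are
those of \cite{CHZ24}:

\begin{enumerate}
\item[(A1)] $\SOL\ne\emptyset$;
\item[(A2)] $F$ is monotone and $L_{F}$-Lipschitz continuous on $\cL$.
\end{enumerate}

\begin{algo}[Halpern-type relaxed inertial inexact PHA \cite{CHZ24}]\label{alg}
The data are $r>0$, points $x^{-1},x^{0}\in\cN$ and $y^{-1},y^{0}\in\cM$, and
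parameters $\alpha_{k}\in(0,1)$, $\beta_{k}\in(0,2)$, $\theta_{k}\in[0,1)$,
$\varepsilon_{k}\ge0$. For $k=0,1,\ldots$, perform the following steps.

\smallskip\noindent\textbf{Step 1.} Extrapolate:
$\hat x^{k}=x^{k}+\theta_{k}(x^{k}-x^{k-1})$,
$\hat y^{k}=y^{k}+\theta_{k}(y^{k}-y^{k-1})$.

\smallskip\noindent\textbf{Step 2.} Find $\tilde x^{k},z^{k}\in\cL$ with
\begin{equation}\label{sub}
z^{k}=\Pi_{\cC}\big(\hat x^{k}-r^{-1}[F(\tilde x^{k})+\hat y^{k}]\big),
\qquad\norm{\tilde x^{k}-z^{k}}\le\varepsilon_{k}.
\end{equation}

\noindent\textbf{Step 3.} With $e^{k}=F(\tilde x^{k})-F(z^{k})$, put
\begin{align}
x^{k+1}&=\alpha_{k}x^{0}+(1-\alpha_{k})
\big[(1-\beta_{k})\hat x^{k}+\beta_{k}P_{\cN}(z^{k})\big],\label{xup}\\
y^{k+1}&=\alpha_{k}y^{0}+(1-\alpha_{k})
\big[(1-\beta_{k})\hat y^{k}
+\beta_{k}\big(\hat y^{k}+P_{\cM}(rz^{k}+e^{k})\big)\big].\label{yup}
\end{align}
\end{algo}

By induction, $x^{k},\hat x^{k}\in\cN$ and $y^{k},\hat y^{k}\in\cM$. On the
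parameters we impose

\begin{enumerate}
\item[(A3)] $\sum_{k}\alpha_{k}=\infty$, \
$\alpha_{k}/[\beta_{k}(2-\beta_{k})]\to0$, \ $\sum_{k}\varepsilon_{k}<\infty$, and
\[
\sum_{k=0}^{\infty}\theta_{k}\norm{(x^{k}-x^{k-1})-r^{-1}(y^{k}-y^{k-1})}<\infty.
\]
\end{enumerate}

\begin{remark}\label{rem:weaker}
In place of the second condition, \cite{CHZ24} requires $\alpha_{k}\to0$ and
$0<\liminf\beta_{k}\le\limsup\beta_{k}<2$. It also requires the last series to
converge with the larger weights $\theta_{k}/\alpha_{k}$. The other two
conditions are the same. Thus the hypotheses of \cite{CHZ24} imply (A3). The
converse fails: (A3) admits $\alpha_{k}=(k+2)^{-1}$ together with
$\beta_{k}=2-(k+2)^{-1/2}$.
\end{remark}

For a mapping $J:\cH\to\cH$, points $u^{-1},u^{0}\in\cH$, errors $e^{k}\in\cH$,
and parameters in the same ranges as above, consider the iteration
\begin{equation}\label{ppa}
\left\{
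\begin{aligned}
\hat u^{k}&=u^{k}+\theta_{k}(u^{k}-u^{k-1}),\\
u^{k+1}&=\alpha_{k}u^{0}+(1-\alpha_{k})
\big[(1-\beta_{k})\hat u^{k}+\beta_{k}J(\hat u^{k}-r^{-1}e^{k})\big].
\end{aligned}
\right.
\end{equation}

\begin{theorem}\label{thm:ppa}
Let $J$ be firmly nonexpansive with a nonempty set $S$ of fixed points, and let
$\{u^{k}\}$ satisfy \eqref{ppa}. Assume
\begin{enumerate}
\item[(B1)] $\sum_{k}\alpha_{k}=\infty$;
\item[(B2)] $\alpha_{k}/[\beta_{k}(2-\beta_{k})]\to0$;
\item[(B3)] $\sum_{k}\big(\theta_{k}\norm{u^{k}-u^{k-1}}+\norm{e^{k}}\big)<\infty$.
\end{enumerate}
Then $u^{k}\to\Pi_{S}(u^{0})$ strongly.
\end{theorem}

We prove this theorem in Section 4.

\begin{remark}
The resolvent $J=(I+r^{-1}\widehat T)^{-1}$ of a maximal monotone operator
$\widehat T$ is firmly nonexpansive, because $r(u-J(u))\in\widehat T(J(u))$, and
its fixed points are the zeros of $\widehat T$. For this $J$, \eqref{ppa} is the
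Halpern-type relaxed inertial inexact PPA. Comparing the parameter conditions as
in Remark \ref{rem:weaker}, we see that Theorem \ref{thm:ppa} contains
\cite[Theorem 3.4]{CHZ24}.
\end{remark}

We next exhibit the mapping $J$ behind Algorithm \ref{alg}.

\begin{theorem}\label{thm:equiv}
Under (A2), for each $u\in\cL$ the inclusion
\begin{equation}\label{Q}
r(u-z)\in F(z)+N_{\cC}(z)
\end{equation}
has exactly one solution $z=Q(u)$. The mapping
\begin{equation}\label{J}
J(u)=P_{\cN}(Q(u))+P_{\cM}(u-Q(u))
\end{equation}
has the following properties.
\begin{enumerate}[(i)]
\item $J$ is firmly nonexpansive.
\item For $x\in\cN$ and $y\in\cM$, the point $x-r^{-1}y$ is fixed by $J$ if and
only if $(x,y)\in\SOL$.
\item In Algorithm \ref{alg}, the points $u^{k}=x^{k}-r^{-1}y^{k}$ satisfy
\eqref{ppa}.
\end{enumerate}
\end{theorem}

\begin{proof}
The mapping $W(z)=z-u+r^{-1}F(z)$ is strongly monotone with constant $1$ and
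Lipschitz continuous with constant $\ell=1+L_{F}/r$. Expanding the square shows
that $I-\ell^{-2}W$ is a contraction with constant $(1-\ell^{-2})^{1/2}$. By
\eqref{proj}, inclusion \eqref{Q} means $z=\Pi_{\cC}(z-\ell^{-2}W(z))$, so it has
exactly one solution.

(i) From \eqref{J} we have
\begin{equation}\label{G}
(I-J)(u)=P_{\cN}(u-Q(u))+P_{\cM}(Q(u)).
\end{equation}
Let $a=Q(u)-Q(v)$ and $b=u-v-a$. The inner product in Definition \ref{def:firm}
equals $\inner{P_{\cN}a+P_{\cM}b}{P_{\cN}b+P_{\cM}a}=\inner{a}{b}$, which is
nonnegative by \eqref{Q} and the monotonicity of $F+N_{\cC}$.

(ii) For $u=x-r^{-1}y$, the vector \eqref{G} vanishes exactly when $Q(u)=x$. By
\eqref{Q}, this means $-y\in F(x)+N_{\cC}(x)$.

(iii) We have $\hat u^{k}=\hat x^{k}-r^{-1}\hat y^{k}$ and
$F(\tilde x^{k})=F(z^{k})+e^{k}$. Hence \eqref{sub} and \eqref{proj} give
$r(\hat u^{k}-r^{-1}e^{k}-z^{k})\in F(z^{k})+N_{\cC}(z^{k})$, that is,
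$z^{k}=Q(\hat u^{k}-r^{-1}e^{k})$. Therefore
\[
J(\hat u^{k}-r^{-1}e^{k})
=P_{\cN}(z^{k})-r^{-1}\big(\hat y^{k}+P_{\cM}(rz^{k}+e^{k})\big),
\]
and subtracting $r^{-1}$ times \eqref{yup} from \eqref{xup} yields \eqref{ppa}.
\end{proof}

\begin{remark}\label{rem:resolvent}
The construction of $Q$ is the classical one of Lions and Stampacchia
\cite{LS67}. Formula \eqref{J} is Spingarn's resolvent of a partial inverse
\cite{Spingarn83}, which is also a Douglas--Rachford operator \cite{EB92}. Its
link with the PHA is due to \cite{RS19}, and the choice of $u^{k}$ and $e^{k}$ is
that of \cite{CHZ24}.

Although we do not need it, the equivalence in \cite[Theorem 3.6]{CHZ24} follows
as well. Let $A=P_{\cN}+rP_{\cM}$, and let $\xi\in T(v)$ mean
$P_{\cN}\xi+P_{\cM}v\in(F+N_{\cC})(P_{\cN}v+P_{\cM}\xi)$. Then $r(u-w)\in ATA(w)$
says that $z=P_{\cN}w+P_{\cM}(u-w)$ solves \eqref{Q}, that is, $w=J(u)$. So
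$J=(I+r^{-1}ATA)^{-1}$, and applying $P_{\cN}$ and $-rP_{\cM}$ to \eqref{ppa}
returns \eqref{xup} and \eqref{yup}.
\end{remark}

We can now deduce the main result, which by Remark \ref{rem:weaker} contains
\cite[Theorem 3.7]{CHZ24}.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), the iterates $(x^{k},y^{k})$ of Algorithm \ref{alg} converge
strongly to a pair $(x^{*},y^{*})\in\SOL$. In particular, $x^{*}$ solves $\MSVI$.
\end{theorem}

\begin{proof}
Take $J$ and $u^{k}$ from Theorem \ref{thm:equiv}. By (A1), $J$ has a fixed
point. Since $\norm{e^{k}}\le L_{F}\varepsilon_{k}$, (A3) implies (B1)--(B3).
By Theorem \ref{thm:ppa}, $u^{k}$ converges strongly to a fixed point $u^{*}$ of
$J$. Consequently,
\[
(x^{k},y^{k})=(P_{\cN}u^{k},-rP_{\cM}u^{k})
\to(P_{\cN}u^{*},-rP_{\cM}u^{*})=:(x^{*},y^{*}).
\]
This pair satisfies \eqref{ext} by Theorem \ref{thm:equiv}(ii), and hence $x^{*}$
satisfies \eqref{svi}.
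\end{proof}

\section{The Proof of Theorem \ref{thm:ppa}}

\begin{proof}[Proof of Theorem \ref{thm:ppa}]
By Lemma \ref{lem:firm}(ii), $u^{*}=\Pi_{S}(u^{0})$ is well defined. Put $G=I-J$,
$c_{k}=\beta_{k}(2-\beta_{k})\in(0,1]$, and
\[
T_{k}=I-\beta_{k}G,\qquad\Phi_{k}(v)=\alpha_{k}u^{0}+(1-\alpha_{k})T_{k}(v).
\]
By Lemma \ref{lem:firm}(i), $\Phi_{k}$ is a contraction with constant
$1-\alpha_{k}$. Fix $\eta>0$, and let $B$ be the closed ball of radius $\eta$
centered at $u^{*}$.

\medskip
Step 1. We show that $\Phi_{k}(B)\subseteq B$ for all large $k$.

Otherwise, for infinitely many $k$ there is $v^{k}\in B$ with
$\Phi_{k}(v^{k})\notin B$. For these $k$, identity \eqref{identity} and Lemma
\ref{lem:firm}(i), applied to $v^{k}$ and $u^{*}$, give
\begin{align*}
\eta^{2}&<\norm{\Phi_{k}(v^{k})-u^{*}}^{2}\\
&\le\alpha_{k}\norm{u^{0}-u^{*}}^{2}+(1-\alpha_{k})
\big[\eta^{2}-c_{k}\norm{G(v^{k})}^{2}
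-\alpha_{k}\norm{u^{0}-T_{k}(v^{k})}^{2}\big].
\end{align*}
Rearranging and dividing by $\alpha_{k}$, we obtain
\begin{equation}\label{key}
(1-\alpha_{k})\Big[\norm{u^{0}-T_{k}(v^{k})}^{2}
+\frac{c_{k}}{\alpha_{k}}\norm{G(v^{k})}^{2}\Big]
<\norm{u^{0}-u^{*}}^{2}-\eta^{2}.
\end{equation}
By (B2), $c_{k}/\alpha_{k}\to\infty$ and $\alpha_{k}\to0$, so \eqref{key} forces
$G(v^{k})\to0$. Since $v^{k}\in B$, we may pass to a subsequence with
$v^{k}\rightharpoonup q$. Then $q\in S$ by Lemma \ref{lem:firm}(iii), and
$T_{k}(v^{k})=v^{k}-\beta_{k}G(v^{k})\rightharpoonup q$. By \eqref{key} and the
weak lower semicontinuity of the norm,
\[
\norm{u^{0}-q}^{2}\le\norm{u^{0}-u^{*}}^{2}-\eta^{2}.
\]
This is impossible, because $u^{*}$ is the point of $S$ nearest to $u^{0}$.

\medskip
Step 2. We show that $d_{k}=\operatorname{dist}(u^{k},B)$ tends to $0$.

Since $J$ and $\Phi_{k}$ are nonexpansive, comparison with $\Phi_{k}(\hat u^{k})$
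gives
\[
\norm{u^{k+1}-\Phi_{k}(u^{k})}
\le\delta_{k}:=2r^{-1}\norm{e^{k}}+\theta_{k}\norm{u^{k}-u^{k-1}}.
\]
For large $k$, the point $\Phi_{k}(\Pi_{B}(u^{k}))$ lies in $B$ by Step 1, so
\[
d_{k+1}\le\norm{u^{k+1}-\Phi_{k}(\Pi_{B}(u^{k}))}
\le(1-\alpha_{k})d_{k}+\delta_{k}.
\]
Thus, for large $m$ and all $n>m$,
\[
d_{n}\le d_{m}\prod_{k=m}^{n-1}(1-\alpha_{k})+\sum_{k=m}^{\infty}\delta_{k}.
\]
The product tends to $0$ as $n\to\infty$ by (B1), and the sum tends to $0$ as
$m\to\infty$ by (B3). Hence $d_{n}\to0$, which means that
$\limsup_{n}\norm{u^{n}-u^{*}}\le\eta$. As $\eta>0$ was arbitrary,
$u^{n}\to u^{*}$.
\end{proof}

\begin{remark}\label{rem:credit}
Step 1 draws on three earlier ideas. Attention is restricted to steps that
increase the distance to the solution, as in Maing\'e \cite{Mainge08}. The squared
residual is divided by $\alpha_{k}$ before a weak limit is taken, as in
\cite[Section 5]{CHZ24}. The distances from the anchor to an exact and to an
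approximate solution are compared, as in the work of Cominetti, Peypouquet and
Sorin \cite{CPS08} on regularized subgradient flows. In those papers the
estimates are made along the trajectory. The saving here comes from making them
on a fixed ball: the points $v^{k}$ are bounded by definition, and they involve
neither inertia nor errors.
\end{remark}

\end{document}
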